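# Redundant rules cannot replace termination in diagrammatic confluence for Constraint Handling Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Haemmerlé's confluence criterion for Constraint Handling Rules (CHR) splits a program into a terminating part, whose critical peaks need only be joinable, and a remainder, whose critical peaks must be decreasing for the rule-labeling. We ask whether the terminating part can always be removed by *reformulating* the program, that is, by passing to another finite set of rules with the same atoms and the same reachability relation. It cannot, even for propositional programs: the uncrossing of subsets of a four-element set is a counterexample. More generally, every crystallographic root system gives a terminating confluent program. This program has a reformulation that satisfies the criterion with empty terminating part if and only if all components of the root system have type $A_1$ or $A_2$. We deduce that there are two terminating confluent programs, with no critical peak between them, whose union is confluent but has no reformulation that satisfies the criterion at all.

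## 1 Introduction

A program of Constraint Handling Rules (CHR) rewrites multisets of atoms, and it may apply its rules in any order (Frühwirth 2009). Confluence ensures that this freedom has no effect on the result. For terminating programs, confluence amounts to the joinability of critical peaks (Abdennadher et al. 1999). For arbitrary programs, it follows from strong confluence, which allows at most one joining step on each side (Haemmerlé and Fages 2007).

Haemmerlé (2012) unified these two tests by means of the decreasing diagrams of van Oostrom (1994; 2008). His *rule-decreasing* programs have an inductive part, which must terminate, and a coinductive part, whose peaks are controlled by an order on rules. A program is *strongly* rule-decreasing if no inductive part is needed. He reports finding no confluent program in Frühwirth's book that needs one, and he gives a small artificial program that does.

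That example concerns one fixed set of rules. Confluence, however, depends only on reachability. One may therefore add or delete *redundant* rules, those that can be simulated by the others, before applying a criterion. Such transformations considerably strengthen confluence provers for term rewriting (Aoto and Toyama 2012; Nagele et al. 2015). So we ask: *is the inductive part ever really needed, or can it always be traded for redundant rules?* We call a finite program with the same atoms and the same reachability relation as $\mathcal P$ a *reformulation* of $\mathcal P$. The next two examples show the two possible outcomes.

**Example 1 (Exchange sort).** Let the atom $[i,j]$ say that position $i\le m$ holds the value $j\le n$. The program $\mathcal S_{m,n}$ has the rules
$$[i,j'],\,[i',j]\iff[i,j],\,[i',j']\qquad(i<i',\ j<j').$$
For $m,n\ge3$ it is not strongly confluent. The array $321$ rewrites in one step to the sorted array $123$, and also to $231$, which is two steps away from it. Nevertheless, finitely many redundant rules make $\mathcal S_{m,n}$ strongly confluent (Proposition 14).

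**Example 2 (Uncrossing).** The program $\mathcal U_n$ has an atom $[S]$ for each nonempty proper subset $S$ of $\{1,\dots,n\}$. Its rules are
$$[S],\,[T]\iff[S\cap T],\,[S\cup T]\qquad(S,T\text{ incomparable}),$$
where the empty set and the full set are omitted from the body. Up to this omission, these are the straightening relations of Hibi (1987). The program is terminating and confluent, and it turns any multiset of sets into a chain.

Consider the state $[13],[24],[12],[34]$ of $\mathcal U_4$. One step cancels $[13]$ against $[24]$ and leaves $[12],[34]$. Two other steps lead instead to $[1],[123],[4],[234]$. The only common reduct is the empty state, and the second branch reaches it by *two* cancellations. We shall see that no finite set of redundant rules, however it is ordered, can absorb this doubling.

No such limit exists when steps may be labeled freely. Two labels suffice for every countable confluent system (Endrullis et al. 2020), and three for every confluent system (Endrullis et al. 2027). Those labels depend on the whole state, so they do not yield a finite test on critical peaks. Closer in spirit is the result of Kapur and Narendran (1985) that a certain string rewriting system with decidable word problem has no finite equivalent system, over the same letters, that is terminating and confluent. In our setting a terminating confluent system is given, and the question is whether the appeal to termination can be avoided. We know of no earlier result that excludes rule-labeling for all reformulations of a propositional program.

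We prove two main results, both for propositional programs. In Section 4 we show that rule-decreasingness forces a convex-geometric condition on the effects of the rules. We apply it to a family of programs indexed by root systems and determine exactly which of them have a strongly rule-decreasing reformulation. In particular, $\mathcal U_n$ has one if and only if $n\le3$. In Section 5 we construct two terminating confluent programs without mutual critical peaks whose union has no rule-decreasing reformulation, whatever inductive part is chosen. Thus the full criterion is neither complete nor modular up to reformulation.

## 2 Preliminaries on decreasing diagrams

For a rewrite relation $\to$, we write $\to^{\equiv}$ for its reflexive closure and $\twoheadrightarrow$ for its reflexive-transitive closure. It is *strongly confluent* if, whenever $y\leftarrow x\to z$, there is $w$ with $y\to^\equiv w$ and $z\to^\equiv w$.

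Suppose that steps carry labels from a set with a preorder $\preceq$, whose strict part is $\prec$. A local peak $y\leftarrow_a x\to_b z$ is *decreasing* if there is $w$ such that
$$y\twoheadrightarrow_{\prec a}\cdot\to^\equiv_{\preceq b}\cdot\twoheadrightarrow_{\prec a,b}w
\qquad\text{and}\qquad
z\twoheadrightarrow_{\prec b}\cdot\to^\equiv_{\preceq a}\cdot\twoheadrightarrow_{\prec a,b}w.\tag{$\star$}$$
The subscripts restrict the labels, and "$\prec a,b$" means strictly below $a$ or strictly below $b$.

We need the quantitative form of van Oostrom's theorem. For a reduction $\sigma$, let $|\sigma|$ be the multiset of those labels of $\sigma$ that are not strictly below an earlier label of $\sigma$. For a multiset $M$ and a reduction $\tau$, let $M-\curlyvee\tau$ be $M$ without the labels that are strictly below some label of $\tau$. We write $\preceq_{\rm mul}$ for the multiset extension of the order.

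**Theorem 3** (van Oostrom 1994, proof of Theorem 3.7; Zankl 2012, Lemmas 10, 13 and 26). *Suppose that $\preceq$ is a wellfounded partial order and that every local peak is decreasing. Then for all reductions $\sigma:x\twoheadrightarrow x'$ and $\tau:x\twoheadrightarrow y$ there are reductions $\sigma':y\twoheadrightarrow z$ and $\tau':x'\twoheadrightarrow z$ with*
$$|\sigma'|-\curlyvee\tau\ \preceq_{\rm mul}\ |\sigma|\qquad\text{and}\qquad|\tau'|-\curlyvee\sigma\ \preceq_{\rm mul}\ |\tau|.$$

## 3 Preliminaries on propositional Constraint Handling Rules

### 3.1 Syntax and semantics

All programs below are *propositional*: they use a finite set $A$ of nullary atoms and no built-in constraints. A *state* is a multiset of atoms, written additively as a vector in $\mathbb N^A$. Inequalities between vectors are componentwise.

A *program* is a finite set of named rules $\rho:\ell_\rho\to r_\rho$, where $\ell_\rho,r_\rho$ are states and the *head* $\ell_\rho$ is nonempty. Atoms that a rule keeps are written on both sides. Under the very abstract semantics of CHR, the steps of $\rho$ are $x+\ell_\rho\to x+r_\rho$ for all states $x$. The *displacement* of $\rho$ is $\delta_\rho=r_\rho-\ell_\rho$.

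### 3.2 Rule-decreasingness and reformulations

**Definition 4** (Haemmerlé 2012). A program $\mathcal Q$, partitioned into an inductive part $\mathcal Q^i$ and a coinductive part $\mathcal Q^c$, is *rule-decreasing* if there is a preorder on its rules such that:

- every inductive rule is strictly below every coinductive rule;
- $\mathcal Q^i$ is terminating;
- every local peak of two inductive steps is joinable by inductive steps;
- every other local peak is decreasing when each step is labeled by its rule.

It is *strongly rule-decreasing* if this holds with $\mathcal Q^i=\emptyset$.

Haemmerlé imposes the last two conditions on critical peaks only. This is equivalent, since every local peak is either a critical peak in a context or a pair of commuting steps. He proves that rule-decreasing programs are confluent. A strongly confluent program is strongly rule-decreasing, with all rules equivalent in the preorder.

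**Definition 5.** A *reformulation* of $\mathcal P$ is a program $\mathcal Q$ over the same atoms with $\twoheadrightarrow_{\mathcal Q}\ =\ \twoheadrightarrow_{\mathcal P}$. The *cone* $K(\mathcal P)\subseteq\mathbb Q^A$ is the set of nonnegative rational combinations of the displacements of $\mathcal P$.

A reformulation need not contain the original rules, and its rules may be arbitrarily large. It has the same cone as the original program, and this is the only property of reformulations that our main obstruction uses. All cones and polytopes below are convex and are taken over $\mathbb Q$.

## 4 The need for an inductive part

The argument has two stages. We first examine a rule-decreasing program on very large states and obtain a convex set of displacements that is closed under taking residuals. We then show that certain programs have no suitable set of this kind.

### 4.1 Counting steps

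Let $\mathcal Q$ be rule-decreasing. The *level* of an inductive rule is $0$. The level of a coinductive rule $\rho$ is the number of coinductive rules $\rho'\preceq\rho$. If $\rho'\preceq\rho$, then the level of $\rho'$ is at most that of $\rho$. It is strictly smaller if $\rho'\prec\rho$ and $\rho$ is coinductive. We write $\mathcal Q_{\le\lambda}$ for the set of rules of level at most $\lambda$.

**Lemma 6.** *Let $\lambda\ge1$, and let $\sigma:x\twoheadrightarrow x'$ and $\tau:x\twoheadrightarrow y$ be reductions of $\mathcal Q_{\le\lambda}$. If $\sigma$ has at most $n$ steps of level $\lambda$, then $y$ reaches a reduct of $x'$ by a reduction of $\mathcal Q_{\le\lambda}$ with at most $n$ steps of level $\lambda$.*

*Proof.* We combine two labelings, as in Haemmerlé's confluence proof. Label a coinductive step by its level and an inductive step by its source state. Order the levels as integers, put all states below all levels, and put a state above its proper $\mathcal Q^i$-reducts. This is a wellfounded partial order.

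Every local peak is decreasing for these labels.

1. If both steps are inductive, they have the same label, namely their source. The joining steps start from proper $\mathcal Q^i$-reducts of that source, so they have smaller labels.
2. If both steps are coinductive, the valley given by Definition 4 keeps the form $(\star)$.
3. Suppose that one step uses a coinductive rule $\rho$ and the other an inductive rule, and take the valley given by Definition 4. On the side that follows $\rho$, all rules are strictly below $\rho$. On the other side, the first segment is inductive, so its labels are below the source of the peak. The other two segments keep their required form.

Theorem 3 now gives a reduction $\sigma'$ from $y$ to a reduct of $x'$ with $|\sigma'|-\curlyvee\tau\preceq_{\rm mul}|\sigma|$. Only labels below $\lambda$ are deleted on the left. If $\sigma'$ had a label above $\lambda$, its greatest label would occur on the left and exceed every label of $\sigma$, which is impossible. Hence every occurrence of $\lambda$ in $\sigma'$ is counted on the left, and there are at most $n$ of them. ∎

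### 4.2 Stable sets

Fix a program with cone $K$. As in the theory of continuous Petri nets (David and Alla 2005), we allow fractional multiplicities. A *fractional state* is a nonnegative vector of $\mathbb Q^A$. We write $x\leadsto y$ if $x$ and $y$ are fractional states and $y-x\in K$.

**Definition 7.** A set $D\subseteq K$ is *stable* if, whenever $\delta\in D$, $x\leadsto x+\delta$ and $x\leadsto y$, there is $\delta'\in D$ such that $y+\delta'\ge0$ and $x+\delta\leadsto y+\delta'$.

Stability depends only on $K$, so it is unaffected by reformulation.

**Proposition 8.** *Let $\mathcal Q$ be rule-decreasing with cone $K$, and suppose that $K(\mathcal Q^i)\ne K$. Then there is a stable cone other than $\{0\}$ and $K$, or a stable polytope that contains a nonzero vector.*

*Proof.* Let $\lambda$ be least with $K(\mathcal Q_{\le\lambda})=K$. By hypothesis $\lambda\ge1$. For $k\in\{0,1\}$ put
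$$D_k=\Big\{\sum_{\rho\in\mathcal Q_{\le\lambda}}t_\rho\delta_\rho\ :\ t_\rho\ge0,\ \sum_{\rho\text{ of level }\lambda}t_\rho\le k\Big\}.$$
Then $D_0=K(\mathcal Q_{\le\lambda-1})$ is a cone different from $K$. If $D_0=\{0\}$, then $D_1$ is a polytope, and it contains a nonzero vector because it generates $K$. So it suffices to show that each $D_k$ is stable.

Let $\delta=\sum t_\rho\delta_\rho\in D_k$, with coefficients as above, and let $x\leadsto x+\delta$ and $x\leadsto y$. By the choice of $\lambda$, we can write $y-x=\sum t'_\rho\delta_\rho$ with $t'_\rho\ge0$ and $\rho\in\mathcal Q_{\le\lambda}$. Let $m$ be a common denominator of the $t_\rho$, the $t'_\rho$ and the entries of $x$. Put
$$c=m\sum_\rho(t_\rho+t'_\rho)\,\ell_\rho .$$

From any state that contains $c$, we can apply each rule $\rho$ exactly $mt_\rho$ times, which adds $m\delta$. Starting from $c+nmx$, this block of steps can be performed $n$ times, since after $j\le n$ blocks the state is
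$$c+m\big((n-j)x+j(x+\delta)\big)\ \ge\ c .$$
We obtain a reduction $c+nmx\twoheadrightarrow c+nm(x+\delta)$ of $\mathcal Q_{\le\lambda}$ with at most $knm$ steps of level $\lambda$. In the same way we obtain a reduction $c+nmx\twoheadrightarrow c+nmy$ of $\mathcal Q_{\le\lambda}$.

By Lemma 6, the two end states have a common reduct of the form $c+nm(y+\delta_n)$ with $\delta_n\in D_k$. Hence, for $\varepsilon=1/(nm)$, the vector $\delta'=\delta_n$ solves the system
$$\delta'\in D_k,\qquad y+\delta'\ge-\varepsilon c,\qquad (y+\delta')-(x+\delta)\in K .$$
The solutions $(\delta',\varepsilon)$ form a polyhedron that does not depend on $n$. Its projection to the coordinate $\varepsilon$ is again a polyhedron. This projection contains $1/(nm)$ for all $n\ge1$, so it contains $0$. A solution with $\varepsilon=0$ is what Definition 7 requires. ∎

### 4.3 The programs of a root system

Let $R$ be a finite reduced crystallographic root system, viewed as a set of linear forms that spans the dual of a rational vector space $V$. We use the following standard facts (see Humphreys 1972, Chapter III).

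The closed chambers of $R$ form a complete simplicial fan, and no root takes both signs on a chamber. Each chamber is spanned by the basis dual to its simple roots, and all these bases generate the same lattice. We take an atom $[u]$ for each vector $u$ that occurs in one of these bases, and we also call $u$ an atom. If $u$ is an atom, the roots vanishing on $u$ have common kernel $\mathbb Qu$, and the atoms on this line are $u$ and $-u$.

Every $v\in V$ is, in a unique way, a nonnegative combination of atoms that lie in a common chamber. We write $\mathrm{nf}(v)$ for the corresponding fractional state. It is a state when $v$ belongs to the lattice.

The program $\mathcal P_R$ consists of the rules
$$[u]+[u']\ \to\ \mathrm{nf}(u+u')\qquad\text{whenever }\alpha(u)>0>\alpha(u')\text{ for some }\alpha\in R .$$
In toric geometry these are the primitive relations of the fan (Batyrev 1991).

For type $A_{n-1}$, take $V=\mathbb Q^n/\mathbb Q(1,\dots,1)$ with the roots $v_i-v_j$. The atoms are the indicator vectors of the nonempty proper subsets, and $\mathcal P_R=\mathcal U_n$. For type $B_2$, the atoms are the eight moves of a king in chess.

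In the rest of Sections 4.3 and 4.4, $K$ denotes $K(\mathcal P_R)$. For $x\in\mathbb Q^A$ and $\alpha\in R$, define the linear maps
$$s(x)=\sum_ux_u\,u,\qquad N_\alpha(x)=\sum_ux_u\max(\alpha(u),0).$$
The *gain* of $\delta\in K$ in the direction $\alpha$ is $g_\alpha(\delta)=-N_\alpha(\delta)$.

**Lemma 9.**

1. *Every $\delta\in K$ satisfies $s(\delta)=0$ and $g_\alpha(\delta)\ge0$ for all $\alpha$. If $\delta\ne0$, some gain is positive.*
2. *$\mathcal P_R$ is terminating and confluent, and the normal form of a state $x$ is $\mathrm{nf}(s(x))$. Moreover, $x\leadsto\mathrm{nf}(s(x))$ for every fractional state $x$.*

*Proof.* Rules preserve $s$. Since $N_\alpha(\mathrm{nf}(v))=\max(\alpha(v),0)$, all gains of a rule are nonnegative, and the gain is positive for a root with $\alpha(u)>0>\alpha(u')$. This proves (1). It also proves termination, since every step decreases the natural number $\sum_\alpha N_\alpha(x)$.

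If $x$ is irreducible, no root takes both signs on its atoms. Take a chamber that contains $s(x)$. Its simple roots are nonnegative on $s(x)$, hence on every atom of $x$. So $x=\mathrm{nf}(s(x))$, and confluence follows. The claim for fractional states follows by clearing denominators. ∎

The next lemma moves a gain from an arbitrary member of a stable set to any chosen pair of atoms that the root separates. We write $\kappa_u=-[u]-[-u]$ for the displacement of the cancellation rule $[u]+[-u]\to0$. Note that $g_\beta(\kappa_u)=|\beta(u)|$ for every root $\beta$.

**Lemma 10 (Transfer).** *Let $D$ be stable, $\delta\in D$ and $\alpha\in R$. Let $u,u'$ be atoms with $\alpha(u)>0>\alpha(u')$. Then there are $a>0$ and $\delta'\in D$ such that*
$$a[u]+a[u']+\delta'\ge0\qquad\text{and}\qquad g_\alpha(\delta')\ge g_\alpha(\delta).$$
*If $u'=-u$, then $\delta'=t\kappa_u$ for some $t\ge g_\alpha(\delta)/\alpha(u)$.*

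*Proof.* Choose a fractional state $x_0$ with $x_0+\delta\ge0$. Write $x_0=x^++x^-$, where $\alpha$ is nonnegative on the atoms of $x^+$ and negative on those of $x^-$. Take $a>0$ so large that $\alpha(au-s(x^+))>0$ and $\alpha(au'-s(x^-))<0$. Put
$$x_1=x^++\mathrm{nf}\big(au-s(x^+)\big),\qquad x_2=x^-+\mathrm{nf}\big(au'-s(x^-)\big).$$
Then $\alpha$ is nonnegative on the atoms of $x_1$ and nonpositive on those of $x_2$. Also $s(x_1)=au$ and $s(x_2)=au'$.

Let $x=x_1+x_2$ and $y=a[u]+a[u']$. Applying Lemma 9(2) separately to $x_1$ and $x_2$ gives $x\leadsto y$. Furthermore,
$$N_\alpha(x)=a\,\alpha(u)=N_\alpha(y).$$
Since $x+\delta\ge0$, stability gives $\delta'\in D$ with $y+\delta'\ge0$ and $x+\delta\leadsto y+\delta'$. By Lemma 9(1) we have $N_\alpha(y+\delta')\le N_\alpha(x+\delta)$, that is, $g_\alpha(\delta')\ge g_\alpha(\delta)$.

Now let $u'=-u$. If a root $\beta$ vanishes on $u$, then
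$$0\le N_{\pm\beta}(y+\delta')\le N_{\pm\beta}(y)=0,$$
so $\beta$ vanishes on every atom of $y+\delta'$. Thus $y+\delta'$, and hence $\delta'$, involves only $[u]$ and $[-u]$. As $s(\delta')=0$, we get $\delta'=t\kappa_u$, where $t\,\alpha(u)=g_\alpha(\delta')\ge g_\alpha(\delta)$. ∎

**Lemma 11.** *Let $R$ be irreducible, and let $D$ be a stable set that contains a nonzero vector.*

1. *If $D$ is a cone, then $D=K$.*
2. *If $D$ is a polytope, then $R$ has type $A_1$ or $A_2$.*

*Proof.* Say that two roots $\alpha,\beta$ are *linked* by an atom $u$ if neither vanishes on $u$. In that case, the last assertion of Lemma 10 shows that for each $\delta\in D$ there is $\delta'\in D$ with
$$\frac{g_\beta(\delta')}{|\beta(u)|}\ \ge\ \frac{g_\alpha(\delta)}{|\alpha(u)|}.\tag{1}$$
Fix simple roots $\alpha_i$, the dual atoms $\omega_i$, and the highest root $\theta=\sum m_i\alpha_i$. All $m_i$ are positive, and every root is nonzero on some $\omega_i$. So every root is linked to $\theta$. Some member of $D$ has a positive gain by Lemma 9(1). Using inequality (1) twice, we see that for *every* root $\alpha$ some member of $D$ has positive gain in the direction $\alpha$.

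*Part 1.* By Lemma 9(1), the cone $K$ contains no line. It is therefore generated by its extreme rays, and each of these is spanned by the displacement $\delta_0$ of some rule $[u]+[u']\to\mathrm{nf}(u+u')$. Choose a root with $\alpha(u)>0>\alpha(u')$. Lemma 10 gives a nonzero $\delta'\in D$ and $y=a[u]+a[u']$ with $y+\delta'\ge0$. By Lemma 9(2),
$$y+\delta'\ \leadsto\ \mathrm{nf}(s(y))=y+a\delta_0 .$$
Thus $a\delta_0$ is the sum of $\delta'$ and an element of $K$. Since the ray is extreme, $\delta'$ is a positive multiple of $\delta_0$. So $D$ contains every extreme ray, and $D=K$.

*Part 2.* Let $\varphi(\alpha)>0$ be the maximum of $g_\alpha$ on $D$. Inequality (1), used in both directions, gives
$$\frac{\varphi(\alpha)}{|\alpha(u)|}=\frac{\varphi(\beta)}{|\beta(u)|}\qquad\text{whenever $u$ links $\alpha$ and $\beta$.}\tag{2}$$
If $\alpha_i,\alpha_j$ are adjacent in the Dynkin diagram, then $\alpha_i+\alpha_j$ is a root with value $1$ on $\omega_i$ and on $\omega_j$. Hence $\varphi(\alpha_i)=\varphi(\alpha_i+\alpha_j)=\varphi(\alpha_j)$. So $\varphi$ has a constant value $\varphi_0$ on the simple roots.

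Equation (2) at $\omega_i$ now gives $\varphi(\theta)=m_i\varphi_0$ for every $i$. Thus all coefficients of the highest root are equal, which happens only in type $A_n$. In that type, roots take only the values $0$ and $\pm1$ on atoms, so $\varphi(\alpha)=\varphi_0$ for all $\alpha$.

Suppose that $n\ge3$. Write atoms as subsets of $\{1,\dots,n+1\}$, letting the digit $4$ stand for the whole block $\{4,\dots,n+1\}$. For the root $v_i-v_j$, the function $N_{ij}$ counts the sets that contain $i$ but not $j$. Lemma 10, applied to the root $v_1-v_2$ and the atom $[13]$, shows that
$$\delta=-t\,([13]+[24])\in D\qquad\text{for some }t\ge\varphi_0 .$$
We now use the peak of Example 2:
$$\begin{aligned}x&=t\,([13]+[24]+[12]+[34]),\\ x+\delta&=t\,([12]+[34]),\\ y&=t\,([1]+[123]+[4]+[234]).\end{aligned}$$
We have $x\leadsto y$, by uncrossing $[13]$ with $[12]$ and $[24]$ with $[34]$. Stability gives $\delta'\in D$ such that $z=y+\delta'$ is a fractional state and $x+\delta\leadsto z$.

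The functions $N_{12}$ and $N_{34}$ vanish on $x+\delta$, and $N_{23}$ vanishes on $y$. By Lemma 9(1), all three vanish on $z$. So every set in $z$ that contains $1$ also contains $2$, $3$ and $4$, and $N_{14}(z)=0$. But $N_{14}(y)=2t$. Hence $g_{14}(\delta')=2t>\varphi_0$, which contradicts the definition of $\varphi_0$. ∎

### 4.4 The classification

**Theorem 12.** *Let $R$ be irreducible and not of type $A_1$ or $A_2$. Every rule-decreasing program $\mathcal Q$ with $K(\mathcal Q)=K(\mathcal P_R)$ satisfies $K(\mathcal Q^i)=K(\mathcal P_R)$.*

*Proof.* Otherwise Proposition 8 yields a stable set of one of the two kinds that Lemma 11 excludes. ∎

So the inductive part is not just nonempty. For every rule $\ell\to r$ of $\mathcal P_R$, the inductive rules alone must rewrite $c+m\ell$ to $c+mr$, for some $m\ge1$ and some state $c$.

**Theorem 13.** *For a root system $R$, the following are equivalent:*

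1. *$\mathcal P_R$ is strongly confluent;*
2. *$\mathcal P_R$ has a strongly rule-decreasing reformulation;*
3. *every irreducible component of $R$ has type $A_1$ or $A_2$.*

*In particular, $\mathcal U_n$ has a strongly rule-decreasing reformulation if and only if $n\le3$.*

*Proof.* Clearly (1) implies (2). For the other implications, note that $\mathcal P_R$ is the union of the programs of the components of $R$, on disjoint sets of atoms.

Assume (2), let $\mathcal Q$ be such a reformulation, and let $R_0$ be a component. States over the atoms of $R_0$ reduce only to states over these atoms. Hence the rules of $\mathcal Q$ whose heads are such states form a strongly rule-decreasing reformulation of $\mathcal P_{R_0}$. Its inductive part has cone $\{0\}$, so $R_0$ has type $A_1$ or $A_2$ by Theorem 12.

Assume (3). Two steps whose heads have no common atom commute, and two steps with equal heads have the same result. It remains to join the peaks at $[v]+[u]+[w]$ that come from heads $[v]+[u]$ and $[v]+[w]$ with $u\ne w$. There are none in type $A_1$.

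In type $A_2$ the atoms form a hexagon $u_0,\dots,u_5$, with indices modulo $6$. The rules are $[u_{i-1}]+[u_{i+1}]\to[u_i]$ and $[u_i]+[u_{i+3}]\to0$. Up to symmetry, $v=u_0$, $u=u_2$, and $w$ is $u_3$ or $u_4$.

- For $w=u_3$, the results are $[u_1]+[u_3]$ and $[u_2]$. The first rewrites to the second in one step.
- For $w=u_4$, the results are $[u_1]+[u_4]$ and $[u_2]+[u_5]$. Both rewrite to $0$ in one step. ∎

### 4.5 On the scope of the obstruction

We give two positive results that delimit Theorem 13. The first shows that, for other programs, redundant rules can achieve strong confluence when the original rules do not. Its proof uses the triangle argument of Takahashi (1995).

**Proposition 14.** *For all $m,n$, the program $\mathcal S_{m,n}$ has a strongly confluent reformulation.*

*Proof.* View a state $x$ as an $m\times n$ matrix. For $0\le i\le m$ and $0\le j\le n$, let $C_x(i,j)$ be the sum of its entries in the first $i$ rows and first $j$ columns. A rule preserves the row and column sums, and it adds $1$ to $C_x$ on the rectangle $[i,i')\times[j,j')$.

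Conversely, if $x$ and $y$ have the same row and column sums and $C_x\le C_y$, then $x\twoheadrightarrow y$. We recall the classical argument from the theory of Bruhat order (Björner and Brenti 2005, Section 2.1). Suppose that $E=C_y-C_x$ is nonzero, and let $(i,j)$ be lexicographically first with $E(i,j)>0$. Then $y$ contains $[i,j]$. Take a maximal rectangle $[i,i')\times[j,j')$ on which $E$ is positive. By maximality, $E(a,j')=E(i',b)=0$ for some $(a,b)$ in this rectangle.

The entries of $y-x$ on $(a,i']\times(b,j']$ sum to $E(i',j')+E(a,b)>0$, so $y$ contains an atom $[k,l]$ in that range. Replacing $[i,j]+[k,l]$ by $[i,l]+[k,j]$ gives a state $y'\to y$ with $C_x\le C_{y'}$. The claim follows by induction on the sum of $E$.

Let $\mathcal Q$ consist of all rules $\ell\to r$ such that $\ell$ and $r$ have no common atom, have the same row and column sums, and $C_r-C_\ell$ takes only the values $0$ and $1$. This set is finite and contains $\mathcal S_{m,n}$, so it is a reformulation by the claim. Moreover, $x\to^\equiv_{\mathcal Q}y$ holds exactly when $x$ and $y$ have the same row and column sums and $C_x\le C_y\le C_x+1$.

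Given $x$, put $a_i=C_x(i,n)$ and $b_j=C_x(m,j)$, and define
$$F(i,j)=\min\big(C_x(i,j)+1,\ a_i,\ b_j\big).$$
This function is nondecreasing in each argument. We check that
$$F(i-1,j)+F(i,j-1)\le F(i-1,j-1)+F(i,j).\tag{3}$$
If $F(i-1,j-1)=a_{i-1}$, then $F(i-1,j)=a_{i-1}$ as well, and (3) follows from monotonicity. The case $F(i-1,j-1)=b_{j-1}$ is symmetric. So let $F(i-1,j-1)=C_x(i-1,j-1)+1$.

If $F(i,j)=C_x(i,j)+1$, then (3) follows from the same inequality for $C_x$. If $F(i,j)=a_i$, then the left side of (3) is at most
$$a_{i-1}+C_x(i,j-1)+1\ \le\ a_i+C_x(i-1,j-1)+1,$$
as required. The case $F(i,j)=b_j$ is symmetric.

By (3), $F=C_{x^*}$ for a state $x^*$, which has the same row and column sums as $x$. If $x\to_{\mathcal Q}y$, then $C_y\le F\le C_x+1\le C_y+1$, so $y\to^\equiv_{\mathcal Q}x^*$. Hence $\mathcal Q$ is strongly confluent. ∎

The second result shows that, in Theorem 13, preserving reachability cannot be weakened to preserving convertibility and normal forms.

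**Proposition 15.** *Every terminating confluent program $\mathcal P$ is contained in a strongly rule-decreasing program over the same atoms, with the same convertibility relation and the same irreducible states. Two classes of rules suffice in the preorder.*

*Proof.* Since $\mathcal P$ terminates, no nontrivial nonnegative combination of its displacements is $\ge0$. By linear programming duality, there is $w\in\mathbb N^A$ with $w\cdot\delta_\rho<0$ for all $\rho$. Call $w\cdot x$ the weight of $x$, and let $d$ be the largest weight lost by a rule. Each irreducible state is the only state of least weight in its convertibility class.

Write $x\approx y$ if $x$ and $y$ are convertible and have equal weight. Like every congruence on $\mathbb N^A$, this one is finitely generated (Rédei 1965). As *lower* rules, take a finite set of nontrivial generators, each in both directions.

For $1\le j\le d$, consider the states that are convertible to a state lighter by exactly $j$. They form an upward closed set, which has finitely many minimal elements by Dickson's lemma. For each minimal element, take a rule that rewrites it to such a lighter state. These rules and those of $\mathcal P$ are the *upper* rules. Convertibility and irreducibility are unchanged.

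A peak of two lower steps is closed by reversing both. In any other peak $y\leftarrow x\to z$, we may assume that the step to $y$ is upper and that $y$ is not heavier than $z$. Their weights differ by at most $d$. So at most one upper step takes $z$ to some $z'\approx y$, and lower steps take $z'$ to $y$. This valley has the form $(\star)$. ∎

The rules added in Proposition 15 need not be reductions of $\mathcal P$, so the new program need not be a reformulation.

## 5 Non-modularity of rule-decreasingness

The programs $\mathcal P_R$ are rule-decreasing once all their rules are declared inductive. We now combine two copies of such a program so that each needs the inductive part for itself, while the two together do not terminate.

**Theorem 16.** *There are terminating confluent propositional programs $\mathcal P_1$ and $\mathcal P_2$ such that no atom occurs both in a head of $\mathcal P_1$ and in a head of $\mathcal P_2$, and such that $\mathcal P_1\cup\mathcal P_2$ is confluent but has no rule-decreasing reformulation.*

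Haemmerlé (2012, Section 5) proves a modularity theorem which implies that two confluent programs without mutual critical peaks have a confluent union. He observes that its scope differs from that of rule-decreasingness, since the union of two inductive parts need not terminate. Theorem 16 shows that no choice of redundant rules, partition or preorder removes this difference.

Let $A$ be the set of atoms of $\mathcal U_4$, let $A'$ be a disjoint copy, and let $p,p'$ be two further atoms. Primes denote copies over $A'$. Put $e=[1]+[234]$ and $g=\sum_\alpha g_\alpha$, where the sum ranges over the roots of $A_3$. For each rule $\ell\to r$ of $\mathcal U_4$, the number $g(r-\ell)$ is a positive integer, and we take the rules
$$\mathcal P_1:\quad p+\ell\ \to\ p+r+g(r-\ell)\,e',\qquad\qquad\mathcal P_2:\quad p'+\ell'\ \to\ p'+r'+g(r-\ell)\,e .$$
For $\delta\in K(\mathcal U_4)$ write $\hat\delta=\delta+g(\delta)e'$. This map is linear. Hence every reduction of $\mathcal P_1$ has total displacement $\hat\delta$, where $\delta$ is its effect on the atoms of $A$.

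The main step is to apply Theorem 12 to each half of the union.

**Lemma 17.** *If $\mathcal Q$ is a rule-decreasing reformulation of $\mathcal P_1\cup\mathcal P_2$, then $\hat\delta\in K(\mathcal Q^i)$ for every $\delta\in K(\mathcal U_4)$.*

*Proof.* Let $\mathcal Q_1$ consist of the rules of $\mathcal Q$ whose heads do not contain $p'$. No reduction creates $p'$. So reductions of $\mathcal Q$ from states without $p'$ use only $\mathcal Q_1$, and each rule of $\mathcal Q_1$ is a reduction of $\mathcal P_1$. Such a rule has displacement $\hat\delta$ for some $\delta\in K(\mathcal U_4)$. In particular, it never decreases the multiplicity of an atom outside $A$.

Form a program $\overline{\mathcal Q}$ over $A$ by dropping from $\mathcal Q_1$ the rules with $\delta=0$, which change no state, and erasing all atoms outside $A$ from the other rules. Keep the rule names, the partition and the preorder. The heads remain nonempty, since a nonzero $\delta\in K(\mathcal U_4)$ has a negative entry.

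Every reduction of $\mathcal Q_1$ projects to a reduction of $\overline{\mathcal Q}$. Conversely, let $b$ be a state over $A'\cup\{p\}$ that contains the erased part of every head. Every finite or infinite reduction of $\overline{\mathcal Q}$ from $x$ lifts to a reduction of $\mathcal Q_1$ from $x+b$ with the same rule names.

It follows that $\overline{\mathcal Q}^{\,i}$ terminates. Also, every local peak of $\overline{\mathcal Q}$ lifts to a local peak of $\mathcal Q$, and the valley supplied by Definition 4 projects to a valley of the same form. Thus $\overline{\mathcal Q}$ is rule-decreasing.

Each rule of $\mathcal P_1$ is a reduction of $\mathcal Q_1$, so $K(\overline{\mathcal Q})=K(\mathcal U_4)$. By Theorem 12, every $\delta\in K(\mathcal U_4)$ is a nonnegative combination of displacements of $\overline{\mathcal Q}^{\,i}$. Applying the linear map $\delta\mapsto\hat\delta$ to this combination proves the lemma. ∎

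*Proof of Theorem 16.* The program $\mathcal P_1$ terminates because $\mathcal U_4$ does. A state without $p$ is irreducible for $\mathcal P_1$. From a state with $p$, all reductions to normal form have the same effect $\delta$ on $A$, by the confluence of $\mathcal U_4$. They therefore have the same total displacement $\hat\delta$. So $\mathcal P_1$ is confluent, and the same holds for $\mathcal P_2$. Their heads share no atom, so their steps commute and their union is confluent.

Suppose that $\mathcal Q$ is a rule-decreasing reformulation of the union. The vector $-e$ is the displacement of a cancellation rule of $\mathcal U_4$. We have $g(-e)=6$, since exactly six roots are nonzero on the atom $[1]$. By Lemma 17 and its symmetric counterpart, $K(\mathcal Q^i)$ contains
$$(-e+6e')+(-e'+6e)=5(e+e').$$
After clearing denominators, we obtain a nonempty multiset of inductive rules whose total displacement is nonnegative. Starting from the sum of their heads, these rules can be applied over and over. This contradicts the termination of $\mathcal Q^i$. ∎

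## 6 Conclusion

The inductive part of Haemmerlé's criterion cannot in general be traded for redundant rules. For the program of any irreducible root system other than $A_1$ and $A_2$, the inductive rules of every rule-decreasing reformulation must generate the whole cone of the program. Since termination is not modular, this gives a confluent propositional program with no rule-decreasing reformulation. A procedure that only adds and removes redundant rules therefore cannot make all confluent programs rule-decreasing. These results concern programs over a fixed set of atoms; we have not considered transformations that introduce new ones.

Examples 1 and 2 are both instances of uncrossing in a finite distributive lattice. We have settled products of two chains and Boolean lattices, but not products of three chains of arbitrary lengths. We also do not know whether it is decidable if a given terminating confluent propositional program has a strongly rule-decreasing reformulation.
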